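# ON THE BEST POSSIBLE RATE OF CONVERGENCE OF THE PIRONNEAU–POLAK METHOD OF CENTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huard's theoretical method of centers reduces the cost error with asymptotic ratio $1-\lambda$, where $\lambda$ is the smallest cost component of a normalized optimal multiplier. This paper bounds from below the root ratio $\rho$ of the modified method of Pironneau and Polak. The problems considered are convex and twice continuously differentiable, satisfy Slater's condition, have a positive definite cost Hessian at the solution, and have $\lambda<1$.

With one active constraint, every run has $\rho\ge1-\lambda$. With independent active gradients and strict complementarity, every run has $\rho\ge(1-\lambda)/(1+\lambda)$, and so is less than twice as fast as the theoretical method. The factor two is approached, from special starting points, as $\lambda\to0$ and the dimension grows. Any factor below $3/2$ is exceeded on an open set of starting points of a suitable quadratic problem in four variables. When nonunique multipliers are allowed, every pair $(\lambda,\rho)\in(0,1)^2$ occurs for some problem and starting point.

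## INTRODUCTION

Pironneau and Polak [8] studied two methods of centers. The first, due to Huard [4], minimizes a distance function over the whole space at each iteration. They proved that its ratio of successive cost errors tends to $1-\lambda$ ([8], theorems 2-9 and 2-31, where $\lambda$ is written $\lambda^0$). The second minimizes the same function along one line, found by quadratic programming. For this modified method they proved the upper bound $1-\lambda\ell/L$, where $\ell\le1\le L$ bound all the Hessians, and a weaker bound for merely convex constraints. They pointed out that their estimate in this case is one-sided.

Chaney [2] extended linear convergence to nonconvex problems. Mifflin [7] obtained linear rates for another method of centers, and Wiest and Polak [9] obtained a better upper bound for a corrected search direction. We know of no earlier lower bound, depending only on $\lambda$, that applies to every run of the modified method.

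One might expect that an approximation to the theoretical method cannot outrun it. However, an exact center minimizes the distance function, and an inexact center may have a much smaller cost. Define the *speed-up* of a run as $\log\rho/\log(1-\lambda)$. This is the asymptotic factor saved in the number of iterations. Under assumptions 1-2 below, we shall determine its supremum over three classes of problems.

| Situation at the solution | Supremum of the speed-up |
|---|---|
| One active constraint | $1$ |
| Independent active gradients, strict complementarity | $2$ |
| No further restriction | $\infty$ |

The first two bounds hold for every starting point and every conditioning. They also cover the finite precision line search of [8].

Section I reduces an iteration near the solution to a homogeneous model. Section II proves the lower bounds. Section III and the appendix construct the examples.

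The study of a rescaled iteration goes back to Akaike [1]. Prescribing a self-similar orbit and then fitting a function to it is a device used for quasi-Newton methods by Dai [3] and Mascarenhas [6]. An attracting cycle was recently used in [5] to obtain an open set of examples for the Barzilai–Borwein method.

## SECTION I. PRELIMINARIES

The problem to be solved is

$$\min\{f^0(z)\mid f^j(z)\le0,\ j=1,\dots,m\}.\tag{1-1}$$

Superscripts on $f,u,s,y,b,B,\phi,\psi$ are always indices. An *optimal multiplier* at a solution $\hat z$ is a vector $\hat u\ge0$ satisfying

$$\sum_{j=0}^m\hat u^j=1,\qquad \sum_{j=0}^m\hat u^j\nabla f^j(\hat z)=0,\qquad \sum_{j=1}^m\hat u^jf^j(\hat z)=0 .$$

Let $\lambda$ be the least value of $\hat u^0$ among optimal multipliers.

**1-2 Assumptions.** Throughout the paper:

i) the functions $f^j$ are convex and twice continuously differentiable;

ii) some $\tilde z$ satisfies all the constraints strictly;

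iii) there is a solution $\hat z$ at which the Hessian of $f^0$ is positive definite;

iv) $\lambda<1$.

Assumption (ii) gives $\lambda>0$ ([8], lemma 1-12). For feasible $z$, put

$$\Delta=f^0(z)-f^0(\hat z),\qquad s^0=0,\qquad s^j=-f^j(z)\quad(j\ge1).$$

By (iii) and convexity, each feasible level set is bounded, and $\|z-\hat z\|^2=O(\Delta)$ on it. Since $\hat z$ minimizes $\sum\hat u^jf^j$, every optimal multiplier satisfies

$$\sum_j\hat u^js^j\le\hat u^0\Delta.\tag{1-3}$$

The modified method finds its direction $h$ by solving

$$\min_{h,\eta}\{\tfrac12\|h\|^2-\eta\mid\langle\nabla f^j(z),h\rangle\le s^j-\eta,\ j=0,\dots,m\}.\tag{1-4}$$

A feasible pair solves 1-4 if and only if $h=-\sum u^j\nabla f^j(z)$ for some $u\ge0$ with $\sum u^j=1$, supported on the tight inequalities. In that case

$$\eta=\sum_ju^js^j+\|h\|^2.\tag{1-5}$$

The line search is applied to $\theta=\max_j\phi^j$, where

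$$\phi^0(\mu)=f^0(z+\mu h)-f^0(z),\qquad\phi^j(\mu)=f^j(z+\mu h)\quad(j\ge1).$$

**1-6 Definition.** A *run* is an infinite sequence of feasible nonoptimal points $z_{i+1}=z_i+\mu_ih_i$ such that, for a fixed $\kappa\in(0,1]$ and minimizers $\bar\mu_i$ of the functions $\theta_i$,

$$0<\mu_i\le\bar\mu_i,\qquad\theta_i(\mu_i)\le\kappa\,\theta_i(\bar\mu_i).$$

The run is *exact* if $\kappa=1$. Its *ratio* is $\rho=\liminf\Delta_i^{1/i}$.

Exact runs are those of algorithm 3-9 in [8]. Its implementable Step 2′ produces runs with $\kappa=\beta/(1+\beta)$, by inequality 3-69 there.

We mark quantities after a step by $+$ and derivatives in $\mu$ by a dot. Put $\sigma=-\theta(\mu)$ and $D=\Delta-\Delta_+$. Since $\mu\le\bar\mu$, the left derivative of $\theta$ at $\mu$ is nonpositive. Hence each step has an index $l$ with

$$\phi^l(\mu)=-\sigma,\qquad\dot\phi^l(\mu)\le0.\tag{1-7}$$

**1-8 Lemma.** *Fix $\kappa$ and a feasible level set. For steps from that set, $\eta$ and $\sigma$ lie between positive multiples of $\Delta$, and $\mu$ is bounded. In particular, every run converges to $\hat z$.*

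**Proof:** These estimates are essentially in [8], but a direct argument is short. Let $z'=\hat z+\varepsilon\Delta(\tilde z-\hat z)$, with $\varepsilon>0$ small and fixed. By convexity, $f^0(z')-f^0(z)$ and all $f^j(z')$, $j\ge1$, are at most $-c\Delta$ for some $c>0$. Thus $(t(z'-z),tc\Delta)$ is feasible in 1-4 for $0\le t\le1$. Since $\|z'-z\|^2=O(\Delta)$, a small fixed $t$ gives $\eta\ge c'\Delta$ with $c'>0$.

Let $L\ge1$ bound the Hessians on a sufficiently large ball. By 1-4 and 1-5, $\theta(t)\le-t\eta+\frac12Lt^2\eta$ on $[0,1]$. Therefore $\kappa\eta/(2L)\le\sigma\le D\le\Delta$. Finally,
$$\mu\eta\le D+\tfrac12L\|z_+-z\|^2=O(\Delta).\qquad\square$$

Let $J$ be the set of constraints active at $\hat z$, and let $J_0=J\cup\{0\}$. We call the problem *regular* if the gradients $\nabla f^j(\hat z)$, $j\in J$, are independent and the resulting unique multiplier has $\hat u^j>0$ on $J$. Under 1-2, a problem with exactly one active constraint is regular.

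**1-9 Definition (the model).** The data are positive weights $\hat u^j$, $j\in J_0$, with sum one and $\hat u^0=\lambda$, and positive semidefinite matrices $B^j$ on a Euclidean space $T$, with $B^0$ definite. Put $H=\sum\hat u^jB^j$ and $V(x)=\frac12\langle x,Hx\rangle$.

A *state* consists of $x\in T$ and slacks $s^j\ge0$, $j\in J$. As before, $s^0=0$. Define

$$g=Hx,\qquad S=\sum\hat u^js^j,\qquad\eta=S+\|g\|^2,\qquad b^j=\langle g,B^jg\rangle,$$

$$\psi^j(\mu)=s^j+\mu(\eta-s^j)-\tfrac12\mu^2b^j .$$

A *step* of length $\mu>0$ gives $x_+=x-\mu g$ and $s^j_+=\psi^j(\mu)$ for $j\in J$. We put $D=\psi^0(\mu)$ and $\sigma=\min_{J_0}\psi^j(\mu)$. The step is *admissible* if $\sigma>0$ and some $l$ has $\psi^l(\mu)=\sigma$ and $\dot\psi^l(\mu)\ge0$.

Direct summation gives the identity

$$\sum_{j\in J_0}\hat u^j\psi^j(\mu)=S+V(x)-V(x-\mu g).\tag{1-10}$$

To a regular problem we attach the following model. The space $T$ is the orthogonal complement of the active gradients, and $\Pi$ is the projection onto it. The matrix $B^j$ is the restriction of $\Pi\nabla^2f^j(\hat z)$ to $T$. The state of $z$ consists of $x=\Pi(z-\hat z)$ and the true slacks.

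**1-11 Lemma.** *For a regular problem, uniformly in feasible $z$ with $\Delta\to0$ and in bounded $\mu$,*

$$h=-g+o(\sqrt\Delta),\qquad\phi^j=-\psi^j+o(\Delta),\qquad\dot\phi^j=-\dot\psi^j+o(\Delta)\quad(j\in J_0).$$

*Moreover, $s^j=O(\Delta)$ for $j\in J$, and for small $\Delta$ no index outside $J_0$ attains the maximum in $\theta$.*

**Proof:** By lemma 1-8 and 1-5, $\|h\|^2$ and $\sum u^js^j$ are $O(\Delta)$. Thus all limit points of $u$ are optimal multipliers, and $u\to\hat u$. For small $\Delta$, the inequalities in 1-4 are consequently tight on $J_0$. Outside $J_0$ the slacks stay away from zero, so those indices affect neither 1-4 nor $\theta$.

By 1-3, $s^j=O(\Delta)$ on $J$. Taylor's formula and tightness now show that $\langle\nabla f^j(\hat z),z-\hat z\rangle$ and $\langle\nabla f^j(\hat z),h\rangle$ are $O(\Delta)$ for $j\in J$. Hence the components of $z-\hat z$ and $h$ normal to $T$ are $O(\Delta)$.

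It follows that $\Pi\nabla f^j(z)=B^jx+o(\sqrt\Delta)$ on $J_0$, and so $h=-g+o(\sqrt\Delta)$. By 1-5, the true and model values of $\eta$ differ by $o(\Delta)$. The remaining assertions follow from $\phi^j(0)=-s^j$, $\dot\phi^j(0)=s^j-\eta$ and $\ddot\phi^j=b^j+o(\Delta)$. $\square$

## SECTION II. LOWER BOUNDS ON THE RATIO

**2-1 Theorem.** *Under assumptions 1-2, every run has the following properties.*

*a) If the problem is regular, then $\rho\ge\dfrac{1-\lambda}{1+\lambda}>(1-\lambda)^2$.*

*b) If exactly one constraint is active at $\hat z$, then $\rho\ge1-\lambda$.*

*c) If $\mu_i\le1$ for all large $i$, then $\rho\ge1-\lambda$, whether or not the problem is regular.*

The bound in (b) is attained for every $\lambda$. Indeed, for $\min\{\frac{1-\lambda}{\lambda}z+z^2\mid -z\le0\}$ the exact line search computes the exact center.

The theorem cannot be proved by bounding the cost reduction of an arbitrary step. Take a model with one constraint, $T=\mathbb R$, $B^0=B^1=t<\frac12$ and $s^1=\|g\|^2/(2\lambda)$. Its optimal step is $\mu=1/(2t)$, and $\lambda D>V/2$. The model's cost error is $(S+V)/\lambda$, and $S/V\to0$ as $t\to0$. Thus one step can remove half of the error, however small $\lambda$ is.

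We therefore replace the cost error by a comparable quantity that omits the small eigenvalues of $H$. Let $U(x)$ be the part of $V(x)$ belonging to eigenvalues greater than one.

**2-2 Lemma.** *In every admissible step, $E=S+U$ satisfies*
$$E_+\ge\frac{1-\lambda}{1+\lambda}E.$$
*If $J=\{1\}$, then $P=s^1+U$ satisfies $P_+\ge(1-\lambda)P$.*

**Proof:** Admissibility gives $0\le\mu b^l\le\eta-s^l$. Therefore

$$\sigma\ge s^l+\tfrac12\mu(\eta-s^l)\ge s^l+\tfrac12\mu^2b^l.\tag{2-3}$$

Also $S_+\ge(1-\lambda)\sigma$. The step multiplies the component of $x$ belonging to an eigenvalue $t$ by $1-\mu t$.

If $\mu\ge2$, no component with $t>1$ shrinks. Together with 2-3, this gives

$$U_+\ge U,\qquad\sigma\ge\eta\ge S.\tag{2-4}$$

Hence $E_+\ge(1-\lambda)E$.

If $\mu\le2$, no component with $t\le1$ grows, so $V-U$ does not increase. From 1-10 and 2-3,

$$E_+\ge E-\lambda D,\qquad D\le\mu\eta\le2\sigma-(2-\mu)s^l.\tag{2-5}$$

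Thus $D\le2E_+/(1-\lambda)$, which proves the first assertion.

Now let $J=\{1\}$ and $s=s^1$. Then $P=E+\lambda s$ and $E\ge(1-\lambda)P$. There are four cases.

i) If $\mu\ge2$, then 2-4 gives $P_+\ge E$.

ii) If $\mu\le2$ and $l=0$, then $D\le s_+$. By 2-5, $P_+=E_++\lambda s_+\ge E$.

iii) If $\mu\le1$ and $l=1$, then $D\le2s_+-s$. By 2-5,
$$P_+\ge P-\lambda s_+\ge P-\lambda P_+.$$
Hence $P_+\ge P/(1+\lambda)\ge(1-\lambda)P$.

iv) If $1\le\mu\le2$ and $l=1$, the inequality $\psi^1(\mu)\le\psi^0(\mu)$ gives
$$\tfrac12\mu^2(b^0-b^1)\le(\mu-1)s\le s.$$
Since $\langle g,Hg\rangle=b^1+\lambda(b^0-b^1)$, it follows from 2-3 that
$$\tfrac12\mu^2\langle g,Hg\rangle\le s_+-s+\lambda s.$$
Let $g_t$ be the component of $g$ belonging to the eigenvalue $t$. Because $\mu t\ge1$ for $t>1$,
$$U-U_+=\sum_{t>1}(\mu-\tfrac12\mu^2t)\|g_t\|^2\le\tfrac12\mu^2\langle g,Hg\rangle.$$
The last two inequalities give $P_+\ge P-\lambda s=E$. $\square$

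**Proof of Theorem 2-1:** For (a), evaluate $E$ at the state of $z_i$. We have $E_i=O(\Delta_i)$ and $E_i\ge(1-\lambda)\sigma_{i-1}$. By lemma 1-8, $E_i$ therefore lies between positive multiples of $\Delta_i$.

Any subsequence has a further subsequence on which $(x_i/\sqrt{\Delta_i},\ s_i/\Delta_i,\ \mu_i)$ converges and the index in 1-7 is constant. By lemmas 1-8 and 1-11, the limit is an admissible step of the model. Lemma 2-2 now gives
$$\liminf\frac{E_{i+1}}{E_i}\ge\frac{1-\lambda}{1+\lambda},$$
and (a) follows. The same argument with $P$ proves (b).

For (c), put $s=\min_{j\ge1}s^j$ and $W=\Delta+s$. Inequality 1-3, for a multiplier with $\hat u^0=\lambda$, gives $s\le\lambda W$. Thus $(1-\lambda)W\le\Delta\le W$.

The limit points of $u$ are optimal multipliers, so $u^0>0$ eventually. Then $\dot\phi^0(0)=-\eta$, and $D\le\mu\eta$ by convexity.

If $l=0$ in 1-7, then $D\le s_+$ and $W_+\ge\Delta\ge(1-\lambda)W$.

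If $l\ge1$, apply the trapezoidal rule to $\dot\phi^l$ on $[0,\mu]$. Its error is $o(\|z_+-z\|^2)=o(\Delta)$, so
$$s_+=\sigma\ge s^l+\tfrac12\mu(\eta-s^l)-o(\Delta).$$
Since $\mu\le1$, this gives $D\le2s_+-s+o(\Delta)$. Hence $W_+\ge W-\lambda W_+-o(W)$.

The two cases together give $\liminf W_{i+1}/W_i\ge1-\lambda$, which proves (c). $\square$

## SECTION III. RUNS FASTER THAN THE THEORETICAL METHOD

All the problems in the next three theorems satisfy 1-2, with a strongly convex cost and convex quadratic constraints. In each run constructed, $\Delta_i^{1/i}$ converges.

**3-1 Theorem (the factor two is sharp).** *Let $\varepsilon>0$. For every sufficiently small $\lambda>0$ there is a regular problem with two constraints and this value of $\lambda$ which has an exact run with $\rho<(1-\lambda)^{2-\varepsilon}$. The dimension depends on $\varepsilon$ and $\lambda$.*

**3-2 Theorem (nonunique multipliers).** *For any $\lambda,r\in(0,1)$ there is a problem in $\mathbb R^4$ with three constraints and this value of $\lambda$ which has an exact run with $\rho=r$.*

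**3-3 Theorem (an open set of fast runs).** *For every $\varepsilon>0$ there is a regular problem in $\mathbb R^4$, with quadratic cost and two constraints, such that all exact runs from a nonempty open set of starting points have $\rho<(1-\lambda)^{3/2-\varepsilon}$.*

In each case we shall first find a periodic orbit of the model, up to scaling, and then transfer it to a problem. Given a model, let $z=(x,y)\in T\times\mathbb R^J$ and define

$$f^j(z)=\tfrac12\langle x,B^jx\rangle-y^j\quad(j\in J),\qquad F(z)=\tfrac12\langle x,B^0x\rangle+\frac1\lambda\sum_{j\in J}\hat u^jy^j.\tag{3-4}$$

With cost $F+\|y\|^2$, this is a regular problem whose solution is the origin and whose model is the given one.

Call a step a *crossing* if two of the $\psi^j$ attain $\sigma$ with derivatives of strictly opposite signs. Call it a *vertex step* if some $\psi^l$, $l\ge1$, attains $\sigma$ with $\dot\psi^l=0$ and $b^l>0$. In either case $\mu$ is the unique maximizer of $\min_j\psi^j$.

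A *cycle* is a sequence of $p\ge2$ such steps with positive slacks, with $x_0,\dots,x_{p-1}$ pairwise independent, and with $(x_p,s_p)=(rx_0,r^2s_0)$ for some $r\in(0,1)$. We continue it indefinitely by scaling.

**3-5 Lemma.** *Given a cycle, there is a strongly convex $C^2$ cost such that the problem with constraints 3-4 is regular, with solution $0$ and multiplier $\hat u$, and has an exact run with $\rho=r^{2/p}$. The values of $x,s,\eta,\mu,\sigma$ in this run are those of a tail of the cycle.*

**Proof:** Put $y_k^j=s_k^j+\frac12\langle x_k,B^jx_k\rangle$, $z_k=(x_k,y_k)$ and $d_k=\|x_k\|$. Write
$$h_k=(z_{k+1}-z_k)/\mu_k=(-g_k,e_k).$$
Then $y_k$ and $e_k$ are $O(d_k^2)$, while $S_k$ is of exact order $d_k^2$.

The quadratics $f^j(z_k+\mu h_k)$ and $-\psi^j_k(\mu)$ have the same leading coefficient and agree at $0$ and $\mu_k$, so they coincide. Since $\lambda F+\sum_J\hat u^jf^j=V$, identity 1-10 then gives
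$$F(z_k+\mu h_k)-F(z_k)=-\psi_k^0(\mu).$$

For large $k$, define positive weights by $u_k^j=\hat u^j(1-\|e_k\|^2/S_k)$ for $j\in J$ and $u_k^0=1-\sum_Ju_k^j$. Put

$$G_k=-\frac1{u_k^0}\Big(h_k+\sum_Ju_k^j\nabla f^j(z_k)\Big)=\nabla F(z_k)+O(d_k^2).$$

We have $\langle\nabla f^j(z_k),h_k\rangle=s_k^j-\eta_k$ and $\sum u_k^js_k^j+\|h_k\|^2=\eta_k$. Hence $\langle G_k,h_k\rangle=-\eta_k$. Thus $(h_k,\eta_k)$ solves 1-4 whenever $\nabla f^0(z_k)=G_k$.

For small $c>0$, the balls of radius $cd_k$ about the $z_k$ are disjoint and avoid the origin. Let $\chi$ be smooth, supported in the unit ball, and equal to one near zero. Define

$$f^0(z)=F(z)+\|y\|^2+\sum_{k\ge k_0}\chi\Big(\frac{z-z_k}{cd_k}\Big)A_k(z),$$

where the affine functions $A_k$ are chosen to make $f^0(z_k)=F(z_k)$ and $\nabla f^0(z_k)=G_k$.

Then $A_k(z_k)=O(d_k^4)$ and $\nabla A_k=O(d_k^2)$. The $k$-th summand, its gradient and its Hessian are therefore $O(d_k^3)$, $O(d_k^2)$ and $O(d_k)$. So the sum is $C^2$, vanishes with its first two derivatives at the origin, and leaves $f^0$ strongly convex when $k_0$ is large.

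All the values $\phi_k^j(\mu_k)$ equal $-\psi_k^j(\mu_k)$. The same holds for the derivatives, except for an error $O(d_k^3)$ when $j=0$. The two derivatives at a crossing are of exact order $d_k^2$, so their signs persist for large $k$. Hence $\mu_k$ is the unique minimizer of $\theta_k$. Finally, $\Delta_{k+p}=r^2\Delta_k$. $\square$

From here on $J=\{1,2\}$, and the two slacks are written $s$ and $w$. Theorem 3-1 follows from lemma 3-5 and the cycle constructed in the appendix.

**Proof of Theorem 3-2:** We first build a cycle of two steps and then add a constraint that fixes $\lambda$. All limits are taken as $M\to\infty$.

Let $\tau=M^{-1/3}$, $\hat u=(1-2\tau,\tau,\tau)$, $\mu_0=M$ and $\mu_1=\frac12$. Let $H=\operatorname{diag}(t_1,t_2)$, where $t_1<t_2$ are the roots of $(1-Mt)(1-t/2)=r$. Then $Mt_1\to1-r$ and $t_2\to2$. Choose $g_0=(1,\ r/(Mt_2-1))$, so that $g_1\to(r,-r)$ and $g_2=rg_0$.

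Set $s_1=w_1=6$, and determine $s_0,w_0,\eta_0$ from

$$\eta_0=\tau(s_0+w_0)+\|g_0\|^2,\qquad w_0=\eta_0-9/M,$$

$$r^2\big((1-\tau)s_0+\tau w_0\big)=12\tau+\tfrac12\|g_1\|^2-\tfrac18\langle g_1,Hg_1\rangle.\tag{3-6}$$

Then $s_0\to\frac34$, $w_0\to1$, $\eta_0\to1$ and $\eta_1\to2r^2$.

We require the slacks to pass from $(s_0,w_0)$ to $(6,6)$ and then to $r^2(s_0,w_0)$. This determines the $b_k^j$ for $j=1,2$, and

$$Mb_0^1\to\tfrac12,\qquad b_1^1\to24+2r^2,\qquad M^2b_0^2\to8,\qquad b_1^2\to24 .$$

These values are produced by unique diagonal matrices $B^j=\operatorname{diag}(p_j,q_j)$, with

$$Mp_1\to\tfrac12,\qquad r^2q_1\to24+2r^2,\qquad M^2p_2\to2,\qquad r^2q_2\to24 .$$

Put $B^0=(H-\tau B^1-\tau B^2)/(1-2\tau)$. Its entries satisfy $Mp_0\to1-r$ and $q_0\to2$. All three matrices are therefore positive definite for large $M$.

At the end of the first step, $\psi^1=\psi^2=6$, while
$$\psi^0/M\to(1+r)/2,\qquad\dot\psi^1\to-\tfrac14,\qquad M\dot\psi^2\to1.$$
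At the end of the second, 1-10 and 3-6 give $\psi^0=\psi^1=r^2s_0<\psi^2$, while $\dot\psi^0\to r^2$ and $\dot\psi^1<0$. Both steps are crossings, and lemma 3-5 supplies an exact run with $\rho=r$.

Now add the redundant constraint $f^3=-\gamma y^1\le0$, where $M^{-2/3}\le\gamma\le1$. With $c=1/(4(1-r)^2)$, we have
$$y_0^1\sim cM,\qquad y_1^1\sim y_2^1\sim r^2cM.$$
Hence, for $k=0,1$, both $f^3(z_k+h_k)$ and $f^3(z_{k+1})$ tend to $-\infty$ uniformly in $\gamma$, whereas $\eta_k$ and $\sigma_k$ stay bounded. All these quantities scale by $r^2$ per period. For large $M$, the new constraint therefore changes neither the directions nor the steps of the run.

The least cost component of an optimal multiplier is now
$$\frac{1-2\tau}{1-\tau+\tau/\gamma}.$$
It tends to $0$ at $\gamma=M^{-2/3}$ and to $1$ at $\gamma=1$. For large $M$, some intermediate $\gamma$ gives the prescribed $\lambda$. $\square$

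**Proof of Theorem 3-3:** We choose, in order, $c<\frac12$ near $\frac12$, then $q<1$ near $1$, then a small $\beta>0$, and finally a small $\lambda>0$. Put $\omega=2q^2$ and $a=1+1/\omega$. Take

$$\hat u=(\lambda,\ 1-\lambda-\lambda^3,\ \lambda^3),\qquad B^0=H=\operatorname{diag}(c\lambda,a),\qquad B^2=\frac\beta\lambda\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

These data determine $B^1=H+O(\lambda^2)$, which is positive definite for small $\lambda$.

Describe a state, up to scale, by coordinates $(\alpha,\zeta,v)$, where $g=\sqrt{\lambda\alpha s}\,(1,\zeta)$ and $w=vs$. The functions $\psi^j/s$ are smooth in these coordinates and in $\lambda$, including at $\lambda=0$. There they become

$$\mu,\qquad1,\qquad v+\mu(1-v)-\tfrac12\mu^2\beta\alpha(1+\zeta)^2 .$$

*The case $\lambda=0$.* Consider a step $\mu$ at which $\psi^0=\psi^2$, followed by a step $\mu'$ at which $\dot\psi^2=0$. The coordinate $\alpha$ stays fixed, and

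$$(1-\mu)v=\tfrac12\mu^2\beta\alpha(1+\zeta)^2,\qquad\zeta'=(1-\mu a)\zeta,\qquad\mu'=\frac{\mu^2(1+\zeta)^2}{2v(1+\zeta')^2},$$

$$\zeta''=(1-\mu'a)\zeta',\qquad v''=1-(1-\mu)(1-\tfrac12\mu').$$

The map $(\zeta,v)\mapsto(\zeta'',v'')$ extends smoothly to $\beta=0$, where $\mu=1$. It then has the fixed point $v=1$, $\zeta=q(1+2q)/(1-q)$, at which $\mu'=\omega$. The eigenvalues of its Jacobian there are

$$0\qquad\text{and}\qquad1-\frac{2a(1+\omega)\zeta}{(1+\zeta)(\zeta-\omega)}.$$

The second lies in $(0,1)$ for $q$ near $1$. For small $\beta>0$ there is consequently a smooth curve of attracting fixed points, indexed by $\alpha\in(0,1)$. Along it, $\mu<1$ is near $1$ and $\mu'\in(1,2)$ is near $\omega$.

On this curve the first step is a crossing, because $\psi^0=\psi^2<\psi^1$, $\dot\psi^0>0$ and
$$\dot\psi^2/s=(1-\mu)\big(1-\tfrac12\mu'-2v/\mu\big)<0.$$
The second is a vertex step with $\psi^2<\psi^1<\psi^0$. These inequalities are strict. Near any point of the curve and for small $\lambda$, two optimal steps of the model therefore define a map $\Phi_\lambda$ that is smooth in $(\alpha,\zeta,v,\lambda)$.

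*Small positive $\lambda$.* In one step,

$$\frac{s_+}{s}=1+\lambda\Big[\mu(\alpha-1)+\frac{\alpha(\zeta^2-\zeta_+^2)}{2a}\Big]+O(\lambda^2),\qquad\alpha_+=\alpha(1-c\lambda\mu)^2\frac{s}{s_+}.$$

Thus $\Phi_\lambda$ changes $\log\alpha$ by $\lambda\Gamma$ for a smooth function $\Gamma$. At $\lambda=0$, on the curve of fixed points, the terms in $\zeta$ cancel and
$$\Gamma=(\mu+\mu')(1-2c-\alpha).$$
This has a simple zero at $\alpha=1-2c$. The implicit function theorem gives a nearby fixed point of $\Phi_\lambda$.

Two eigenvalues of its Jacobian remain inside the unit disc. The third continues the simple eigenvalue $1$, whose left eigenvector is $d\log\alpha$ and whose right eigenvector is tangent to the curve. It therefore equals
$$1-\lambda(\mu+\mu')(1-2c)+O(\lambda^2).$$
So the fixed point attracts for small $\lambda>0$. At this point, two steps multiply $s$ by $\rho_*^2$, where $\rho_*=(1-c\lambda\mu)(1-c\lambda\mu')$.

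*The quadratic problem.* Fix such a $\lambda$, and use the constraints 3-4 with cost $F+\|y\|^2$. The numbers $(\alpha,\zeta,v,s)$ are coordinates on an open set of feasible points. Near the two states of the orbit, $\Delta$ is of exact order $s$ as $s\to0$.

By lemmas 1-8 and 1-11 and the uniqueness of the model's optimal steps, two exact iterations act on $(\alpha,\zeta,v)$ as $\Phi_\lambda+o(1)$, uniformly as $s\to0$. Choose a small open ball about the fixed point, in a norm for which $\Phi_\lambda$ is a contraction on that ball. For small $\bar s$, its product with $\{0<s<\bar s\}$ is invariant under two iterations, and $s$ decreases geometrically there.

The even iterates of $(\alpha,\zeta,v)$ consequently converge to the fixed point, and $\Delta_i^{1/i}\to\rho_*$. The speed-up is $c(\mu+\mu')+O(\lambda)$, which our choices bring arbitrarily near $3/2$. $\square$

## CONCLUSION

On regular problems satisfying 1-2, no refinement of the analysis in [8] can give a ratio below $(1-\lambda)/(1+\lambda)$, even for one favorable starting point. With one active constraint, the theoretical method's ratio is itself the limit. A second active constraint can lengthen the steps enough to pass that limit, and with nonunique multipliers $\lambda$ imposes no limit at all.

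Three questions are not settled here. The bound in theorem 2-1(a) is shown to be sharp only to first order as $\lambda\to0$. We do not know whether speed-ups above $3/2$ occur on open sets of starting points. Nor have we determined the largest speed-up when the multiplier is unique but strict complementarity fails.

## APPENDIX. PROOF OF THEOREM 3-1

Most steps of the cycle will have length close to two. A constraint of very small weight will stop each search at the prescribed place. Each step but the last will nearly annihilate one eigencomponent of $g$, and a final long step will restore them all.

**The parameters.** Fix an integer $n\ge2$ with $(2n-\frac12)/(n+1)>2-\varepsilon$, and put $\omega=2-1/n$. Let $\lambda$ be small, depending only on $n$ and $\varepsilon$.

A *block* consists of one step of length $\frac12$ followed by $n$ steps of length $\omega$. Take $K$ blocks, put $N=K(n+1)+2$, and append the steps
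$$\mu_{N-2}=\tfrac12,\qquad\mu_{N-1}=\delta,\qquad\mu_N=M.$$
Define

$$Q=(1-\tfrac12\lambda)(1-\omega\lambda)^n,\qquad s_*=1+\frac{\lambda}{4-2\lambda}Q^{-K},\qquad r=\sqrt{3/s_*}.$$

As $K\to\infty$, $r^{2/(N+1)}\to Q^{1/(n+1)}$. For small $\lambda$ this limit is less than $(1-\lambda)^{2-\varepsilon}$. Fix $K$ so large that $r<1$ and $r^{2/(N+1)}<(1-\lambda)^{2-\varepsilon}$. By lemma 3-5, it suffices to construct a cycle of $N+1$ steps with this $r$.

**The vectors.** Move $\mu_0,\dots,\mu_{N-2}$ by less than $\delta$, so that they become distinct. For large $M$, the equation

$$\prod_{k=0}^N(1-\mu_kt)=r$$

has distinct positive roots $t_0,\dots,t_N$, with $\mu_kt_k\to1$ for $k<N$ and $Mt_N\to1-r$ as $M\to\infty$. To see this, divide by $M$. The limiting polynomial has the simple roots $1/\mu_k$, $k<N$, and $0$, and the original equation gives the limit of $Mt_N$. Below, limits are taken as $\delta\to0$, with $M=M(\delta)$ growing fast enough to retain these relations.

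Let $H=\operatorname{diag}(t_0,\dots,t_N)$ and $g_{k+1}=(I-\mu_kH)g_k$. Then $g_{N+1}=rg_0$. Choose all coordinates of $g_0$ nonzero, as follows.

- Coordinate $N$ equals $\sqrt\lambda$.
- Coordinate $N-1$, whose value in $g_k$ we call $\gamma_k$, is chosen so that $\gamma_{N-1}^2=1/(4\delta)$.
- The other coordinates are so small that their contributions to every $\|g_k\|^2$ and every $\mu_k^2\langle g_k,Hg_k\rangle$ tend to zero.

The vector $g_k$ is obtained from $g_0$ by applying a polynomial in $H$ of exact degree $k$. By Vandermonde's determinant, $g_0,\dots,g_N$ form a basis. Hence any positive numbers $b_k^2$ are realized by a positive definite $B^2$, which we take to be the quadratic form that is diagonal in this basis.

Let $B^1$ have the single nonzero entry $(1+\lambda)t_{N-1}$, in diagonal position $N-1$. Take weights $(\lambda,1-\lambda-\tau,\tau)$, and define $B^0$ by $H=\sum\hat u^jB^j$.

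We first work at $\tau=0$. Then $B^0$ is diagonal and positive definite, with entry $\lambda t_{N-1}$ in position $N-1$ and entries $t_k/\lambda$ elsewhere.

Working backwards gives $\gamma_{N-2}^2\sim\delta$ and $\gamma_k^2=O(\delta^3)$ for $k<N-2$. Also $\gamma_N=r\gamma_0/(1-Mt_{N-1})$. We obtain the following limits.

- $\|g_k\|^2\to\lambda$ for $0\le k\le N$, $k\ne N-1$, and $\delta\|g_{N-1}\|^2\to\frac14$.
- $\frac12\mu_k^2(b_k^0,b_k^1)\to(0,0)$ for $k<N-2$.
- $\frac12\mu_k^2(b_k^0,b_k^1)\to\frac18(\lambda,1+\lambda)$ for $k=N-2$ and $k=N-1$.
- $Mb_N^0\to1-r$ and $M^2b_N^1\to0$.

**The first slack.** Impose

$$s_{k+1}=\psi_k^1(\mu_k)\quad(0\le k\le N),\qquad s_{N+1}=r^2s_0.\tag{A-1}$$

At $\tau=0$, the right side of the recursion is $(1-\lambda\mu_k)s_k+\mu_k\|g_k\|^2-\frac12\mu_k^2b_k^1$. After the equation for $k=N$ is divided by $M$, the system tends to a nonsingular triangular one. Its solution has the limits

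$$s_N=1,\qquad s_{N-1}=1-\frac{1-\lambda}{8},\qquad s_{N-2}=1+\frac\lambda{4-2\lambda},$$

with $s_{k+1}-1=(1-\lambda\mu_k)(s_k-1)$ for $k<N-2$. In particular, $s_0\to s_*$ and $s_{N+1}\to3$.

For $k\le N-2$, the limiting values satisfy $\eta_k-1=(1-\lambda)(s_k-1)>0$. Thus, among these states,

$$\eta_k\le s_k,\qquad1-2\lambda\le\eta_{k+1}/\eta_k\le1.\tag{A-2}$$

**The second slack.** Impose $w_0=s_0$, $w_{N+1}=r^2w_0$ and, for $k<N$,

$$w_{k+1}=\begin{cases}w_k+\frac12\mu_k(\eta_k-w_k)&\text{for steps of nominal length }\omega,\\[2pt] \psi_k^0(\mu_k)&\text{for the other steps.}\end{cases}\tag{A-3}$$

Determine the numbers $b_k^2$ from

$$w_{k+1}=\psi_k^2(\mu_k),\qquad0\le k\le N.\tag{A-4}$$

At each step we then have

$$\tfrac12\mu^2b^2=w+\mu(\eta-w)-w_+,\qquad\mu\dot\psi^2=2(w_+-w)-\mu(\eta-w).\tag{A-5}$$

If all the ratios in A-2 were one, the limiting values of $w_k/\eta_k$, $1\le k\le N-2$, would be the numbers $1-\frac12(2n)^{-j}$, $0\le j\le n$. Each of these values depends continuously on at most $n+1$ of the ratios. For $\lambda$ small, independently of $K$, we therefore have $\eta_k/3<w_k<\eta_k$ in this range. Also $w_0\ge\eta_0$.

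**The types of the steps.** We check the required inequalities for the limiting values, using A-5. The equalities hold exactly, by construction.

i) At a step of length $\omega$, $w<\eta$ gives $b^2>0$, and $\dot\psi^2=0$. Moreover,
$$w_+<\eta_+\le\min\{s_+,\omega\eta\}=\min\{\psi^1,\psi^0\}.$$
This is a vertex step.

ii) At the first step of a block, $\psi^2=\psi^0=\eta/2<s_+$ and $\dot\psi^0=\eta>0$. Since $w>\eta/3$, we have $b^2>0$ and $\dot\psi^2<0$. This is a crossing.

iii) At step $N-2$, $\psi^2=\psi^0=\eta/2-\lambda/8$ is near $\frac12$, while $s_+$ is near $\frac78$. Here $\dot\psi^0=\eta-\lambda/2>0$. As in (ii), $b^2>0$ and $\dot\psi^2<0$. This is a crossing.

iv) At step $N-1$, $\mu(\eta-w)\to\frac14$ and $\psi^2=\psi^0\to\frac14-\lambda/8$. This is less than $w$, which is near $\frac12$, and less than $s_+=1$. Hence $\mu^2b^2$ has a positive limit and $\mu\dot\psi^2$ a negative one, while $\mu\dot\psi^0\to(1-\lambda)/4$. This is a crossing.

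v) At step $N$, $\psi^1=\psi^2\to3$, $\psi^0/M\to(1+r)/2$ and $M\dot\psi^1\to2$. Since $\eta-w\to\frac34+\lambda/8$, the quantity $Mb^2$ has a positive limit and $\dot\psi^2$ a negative one. This is a crossing.

All slacks have positive limits. Fix $\delta$ so small that all the required strict inequalities hold.

Finally, A-1, A-3 and A-4, with the conditions on $w_0$ and $w_{N+1}$, form a square linear system in $(s_k,w_k,b_k^2)$, $0\le k\le N$. Its coefficients depend continuously on $\tau$. It is nonsingular at $\tau=0$, where we have solved successively and uniquely for the $s_k$, the $w_k$ and the $b_k^2$.

For small $\tau>0$ it therefore has a nearby solution. The strict inequalities persist, and $B^0$ and $B^2$ remain positive definite. With $x_k=H^{-1}g_k$, this solution is the required cycle. $\square$

## References

[1] H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Ann. Inst. Statist. Math.* 11 (1959), 1–16.

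[2] R. W. Chaney, On the Pironneau–Polak method of centers, *J. Optim. Theory Appl.* 20 (1976), 269–295.

[3] Y.-H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.* 13 (2002), 693–701.

[4] P. Huard, Resolution of mathematical programming with nonlinear constraints by the method of centers, in *Nonlinear Programming* (J. Abadie, ed.), North-Holland, Amsterdam, 1967.

[5] D. Li, X. Jiang and M. Hong, Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$, arXiv:2607.21579, 2026.

[6] W. F. Mascarenhas, The BFGS method with exact line searches fails for non-convex objective functions, *Math. Programming* 99 (2004), 49–61.

[7] R. Mifflin, Rates of convergence for a method of centers algorithm, *J. Optim. Theory Appl.* 18 (1976), 199–228.

[8] O. Pironneau and E. Polak, On the rate of convergence of certain methods of centers, Memorandum ERL-M296, University of California, Berkeley, 1971. Statement numbers refer to this memorandum.

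[9] E. J. Wiest and E. Polak, A generalized quadratic programming-based phase I–phase II method for inequality-constrained optimization, *Appl. Math. Optim.* 26 (1992), 223–252.
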